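# Which copulas stay simplified when the vine is changed? A classification under monotone dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copula may satisfy the simplifying assumption along one vine and violate it along another. This paper determines, in every dimension, the copulas that satisfy it along all vines. It assumes real analytic conditional distributions with positive densities, monotone dependence in the first two trees of every vine, and a non-oscillation condition in the tails. It assumes no parametric form, symmetry or pattern of independence. Such a copula splits into independent blocks, and each block of size three or more is Gaussian or is the copula of ratios of gamma variables along the edges of a tree. The gamma variables need not be independent: pairs of leaves may be coupled in one specific way, which yields simplified copulas whose conditional distributions are not location–scale families. Under the same conditions, if three pairwise dependent variables are simplified along only two vines, they already follow an additive noise model after monotone transformations.

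*AMS subject classifications:* 62E10, 62H05

*Keywords:* Characterization; Conditional copulas; Gamma distribution; Pair-copula constructions; Simplifying assumption; Vines

## 1. Introduction

Pair-copula constructions (PCCs) assemble a multivariate copula from bivariate ones arranged on a regular vine [1,5]. In dimension three there are three vines, one for each choice of conditioning variable. With the second variable in that role, the copula density reads

$$c(u_1,u_2,u_3)=c_{12}(u_1,u_2)\,c_{23}(u_2,u_3)\,c_{13|2}(u_{1|2},u_{3|2};u_2),\tag{1}$$

where $u_{1|2}$ and $u_{3|2}$ are the conditional margins. The PCC is *simplified* if the last factor ignores its third argument.

Acar, Genest and Nešlehová [2] showed that this assumption can distort inference and designed a diagnostic for it. In their application, the diagnostic spoke against the assumption for one vine and then for a second. The second check was needed because the assumption concerns a copula *and* a vine. The vine is usually selected from the data, so an analyst who takes the assumption for granted beforehand is relying on it for every vine that might be selected. It is natural to ask what this commits the analyst to. Borrowing a term from [11], call a copula *universally simplified* if it is simplified along every regular vine.

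Earlier answers begin with a prescribed family. Following the examples in [9], it was shown in [15] that the Clayton family is the only simplified one among smooth Archimedean copulas. The same paper singles out the Gaussian and Student copulas among Normal scale mixtures in dimension at least four. The review [12] lists these examples and remarks that, special cases aside, a change of vine destroys the assumption. The special cases form the zero set of the worst-case score of [6]. Some regularity is needed to describe them: trivariate empirical checkerboard copulas are simplified for each conditioning variable, and they are uniformly dense [11].

This paper gives a classification that does not begin with a family. It rests on three conditions, stated in Appendix A:

- (A1) the conditional distributions are analytic, with positive densities;
- (A2) dependence is strictly monotone or absent, both unconditionally and given one variable;
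- (A3) the slopes of conditional quantile curves do not oscillate in the tails.

Condition (A2) is the substantive one. It permits dependence of either sign, but it excludes the Student copula.

Under these conditions, a universally simplified copula of dimension $d\ge3$ that does not split into independent blocks is either Gaussian or a *gamma tree copula with overlaps*. In particular, if no two variables are independent, it is Gaussian or, up to reflections, the copula of
$$(G_1/G_0,\dots,G_d/G_0).$$
Here the $G_i$ are gamma variables, one numerator may be constant, and all are independent except within disjoint pairs of numerators coupled as in (5) below. An assumption that leaves $d(d-1)/2$ bivariate copulas free along one vine thus leaves finitely many parameters when imposed along all of them.

In spirit, this resembles the way in which parameter independence across Bayesian network structures forces a Dirichlet prior [8]. The requirement that conditioning in different orders give the same result also recalls the consistency equation for Yang–Baxter maps [3], whose link with independence properties is studied in [14]. The maps in [3] are assumed rational, and those results are not used here.

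Section 2 expresses the assumption through vector fields, and Section 3 constructs the examples. Section 4 shows that two vines force additive noise. The classification is proved for three variables in Section 5 and in general in Section 6. A discussion follows in Section 7. The lemmas are proved in Appendix B.

Throughout, $f_D$ is the density of $\mathbf X_D$, $F_{i|D}$ is the distribution function of $X_i$ given $\mathbf X_D$, and $\partial_i=\partial/\partial x_i$. Letter subscripts such as those in $p_x$ denote partial derivatives. A *change of coordinate* is an analytic transformation of one variable with nowhere vanishing derivative, possibly decreasing. A vector is *connected* if the graph joining its dependent pairs is connected.

## 2. Changing the vine

Call $k$ a *root* if the copula of the other variables given $X_k=x_k$ does not depend on $x_k$. A root remains a root in every margin containing it. Define

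$$a_{ik}(x_i,x_k)=-\frac{\partial_kF_{i|k}}{\partial_iF_{i|k}},\qquad V_k=\partial_k+\sum_{i\ne k}a_{ik}\,\partial_i.\tag{2}$$

Thus $a_{ik}$ is the slope of the conditional quantile curves of $X_i$ given $X_k$. It vanishes identically exactly when the pair is independent. Under (A2) it is otherwise nowhere zero.

**Lemma 1.** *Assume* (A1).

(a) *If $k$ is a root, $k\in D$ and $i\notin D$, then*
$$V_kF_{i|D}=0,\qquad V_k\ln f_D=(\ln f_k)'-\sum_{j\in D\setminus\{k\}}\partial_ja_{jk}.\tag{3}$$

(b) *For $j\ne k$, the projections of $V_j,V_k$ on the $(x_j,x_k)$-plane are linearly independent on a dense open set. If $j$ and $k$ are roots, there are meromorphic functions $A,B$ of $(x_j,x_k)$ such that*
$$[V_j,V_k]=AV_j+BV_k.\tag{4}$$

(c) *The copula is universally simplified if and only if every index is a root. In that case $V_1,\dots,V_d$ are linearly independent on a dense open set.*

By (a) and (c), the bivariate margins of a universally simplified law determine the gradient of its log-density. This has two consequences under (A1).

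- **(U)** Two universally simplified laws with the same bivariate margins coincide.
- **(N)** A universally simplified law with Normal margins and constant $a_{ik}$ is Normal, because its log-density is quadratic.

## 3. Gamma trees with overlaps

Gamma variables have unit scale below, and shape $\infty$ stands for the constant $1$.

Let $\alpha,\alpha'$ be finite shapes and let $\max(\alpha,\alpha')<\nu<\alpha+\alpha'$. Take countermonotone variables $W\sim\mathrm{Beta}(\alpha,\nu-\alpha)$ and $W'\sim\mathrm{Beta}(\alpha',\nu-\alpha')$, and an independent gamma variable $G_*$ of shape $\nu$. Then

$$(G,G')=(G_*W,\;G_*W')\tag{5}$$

has gamma margins with shapes $\alpha,\alpha'$. Such a pair is said to *overlap*. The boundary value $\nu=\alpha+\alpha'$ gives independent variables. For example, $\alpha=\alpha'=1$ and $\nu=3/2$ correspond to $W=1-U^2$ and $W'=1-(1-U)^2$ with $U$ uniform.

**Definition.** Take a tree with $d$ oriented edges and attach a gamma variable $G_v$ to each vertex. All shapes are finite, except possibly at one leaf. The variables are independent, except within some disjoint pairs of leaves. The two leaves of each such pair have a common neighbor, and their variables overlap. The copula of
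$$X_e=G_u/G_v,\qquad e=(u,v),$$
is a *gamma tree copula with overlaps*, or a *gamma tree copula* for short.

A star with exponential leaves and no overlap gives the Clayton copula, up to reflection.

**Theorem 1.** *Every gamma tree copula satisfies* (A1)–(A3) *and is universally simplified.*

**Proof.** Recall that the sum of two independent gamma variables of finite shape is independent of their ratio [10]. In (5), therefore, $G''=G_*-G$ is gamma with shape $\nu-\alpha$ and independent of $G$. Moreover,

$$G'=\Phi(G,G''),\qquad \Phi(s,t)=(s+t)\,\tau\{t/(s+t)\},$$

where $\tau$ is the increasing map carrying $\mathrm{Beta}(\nu-\alpha,\alpha)$ to $\mathrm{Beta}(\alpha',\nu-\alpha')$. The function $\Phi$ is analytic and homogeneous of degree one. It satisfies $\Phi_t>0$ and $\Phi(0+,t)=t$, and $\Phi(s,\cdot)$ maps $(0,\infty)$ onto itself.

By [4], the increasing map from $\mathrm{Beta}(a,b)$ to $\mathrm{Beta}(a',b')$ is convex when $a\ge a'$ and $b\le b'$. Hence $\tau$ is concave, and strictly so because it is analytic and nonlinear. With $w=t/(s+t)$, it follows that $\Phi_s=\tau(w)-w\tau'(w)\in(0,1)$.

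For an induction on $d$, allow the vertex of infinite shape to lie anywhere. Condition on $X_e$, where $e$ has endpoints $u,v$.

- If both shapes are finite and neither vertex is in an overlapping pair, then $G_u$ and $G_v$ are known multiples of $G_u+G_v$. This sum is independent of $X_e$ and of the remaining vertex variables.
- If one shape is infinite and neither vertex is in an overlapping pair, then $G_u$ and $G_v$ are both known.
- If $u$ overlaps with $u'$, then $G_{u'}/G_v=\Phi(G_u/G_v,G''/G_v)$ is a known increasing function of $G''/G_v$. Replacing $G_{u'}$ by $G''$ leads back to the previous cases.

In each case the conditional copula is that of the tree with $e$ contracted, whatever the value of $X_e$. So every index is a root.

Edges with no common vertex give independent variables. For adjacent edges, write $Y=G/G_0$ and $Z=G'/G_0$. If $G_0$ has finite shape, there is a variable $E$ independent of $Y$ such that

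$$Z=YE,\qquad Z=(1+Y)E,\qquad\text{or}\qquad Z=\Phi\{Y,(1+Y)E\}.\tag{6}$$

The three cases occur, respectively, when $G$ is constant, when $G$ is nonconstant and independent of $G'$, and when $G,G'$ overlap. By Euler's identity, the quantile slopes are
$$Z/Y,\qquad Z/(1+Y),\qquad (Z+\Phi_s)/(1+Y).$$
They are positive and satisfy (A3) as $Z\to\infty$. If $G_0$ is constant, which happens only after a contraction, then $Y,Z$ are independent or $Z=\Phi(Y,G'')$, with slope $\Phi_s>0$.

Thus all bivariate margins satisfy (A1) and (A2). Finally, $F_{i|D\cup\{k\}}$ is a conditional distribution function of the contracted copula, evaluated at the $F_{j|k}$. Induction gives (A1) and (A2) in full, and Lemma 1(c) applies. □

The third slope above is not a product of a function of $Y$ and a function of $Z$, because $\Phi_s$ is a bounded nonconstant function of $Z/Y$. By Lemma 2(a) below, no change of coordinate makes these conditional laws a location–scale family. Overlaps therefore fall outside the location–scale mechanism behind the examples in [15].

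## 4. Two vines force additive noise

A nonzero $a_{ik}$ is of *location type* if it is a product of a function of $x_i$ and a function of $x_k$. There is then a *location coordinate* for $X_i$, unique up to affine maps, in which $a_{ik}$ depends on $x_k$ only. Two further terms will be used.

- Index $i$ is *additive* if all nonzero $a_{ik}$ are of location type with a common location coordinate.
- Index $k$ is *parallel* if, after $V_k$ is multiplied by a nowhere vanishing function of $x_k$, none of its coefficients of $\partial_i$, $i\neq k$, depends on $x_k$.

Rescalings of this kind preserve the form of (4) and will be made freely. For three variables $(x,y,z)$ with roots 1 and 2, write

$$V_1=\lambda(x)\partial_x+b(x,y)\partial_y+p(x,z)\partial_z,\qquad V_2=a(x,y)\partial_x+\mu(y)\partial_y+q(y,z)\partial_z,$$

where $\lambda,\mu$ never vanish. With $[p,q]=pq_z-qp_z$, the components of (4) are

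$$\lambda a_x+ba_y-a\lambda'=A\lambda+Ba,\tag{7}$$
$$b\mu'-ab_x-\mu b_y=Ab+B\mu,\tag{8}$$
$$[p,q]=Ap+Bq+ap_x-bq_y.\tag{9}$$

Say that $p$ has *finite rank* if the functions $p(x,\cdot)$ span a finite-dimensional space. Conditions (A1)–(A3) are assumed in the next three lemmas.

**Lemma 2.** (a) *Suppose that $a_{ik}\ne0$ and that, on some interval, all the fields $a_{ik}(\cdot,v)\partial_i$ lie in one finite-dimensional Lie algebra. Then $a_{ik}$ is of location type, and its location coordinate ranges over $\mathbb R$.*

(b) *Let 1 and 2 be roots, let $p$ be of location type and let $q\ne0$. If $q$ is of location type, or if index 1 is not parallel, then index 3 is additive.*

**Lemma 3.** *Let 1 and 2 be roots, with no two variables independent. If $q$ is not of location type, then $p$ has finite rank.*

**Lemma 4.** *Let 1 and 2 be roots, with no two variables independent. If $p$ and $q$ have finite rank, then one of them is of location type.*

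**Theorem 2.** *Let $(X_1,X_2,X_3)$ satisfy* (A1)–(A3), *with no two components independent. Suppose that neither $C_{23|1}$ nor $C_{13|2}$ depends on the conditioning value. Then index 3 is additive, or index 1 or 2 is parallel. Accordingly, after changes of coordinates, at least one of the following holds:*

(a) $X_3=m(X_1,X_2)+\varepsilon$, *with $\varepsilon$ independent of $(X_1,X_2)$;*

(b) $X_i=m(X_1)+\varepsilon_i$ *for $i=2,3$, with $(\varepsilon_2,\varepsilon_3)$ independent of $X_1$;*

(c) *statement* (b) *with indices 1 and 2 interchanged.*

**Proof.** Suppose that neither 1 nor 2 is parallel. If neither $p$ nor $q$ were of location type, both would have finite rank by Lemma 3 and its mirror image. This would contradict Lemma 4. So one of them is of location type, and index 3 is additive by Lemma 2(b).

Now let 3 be additive, use its location coordinate, and let $m_u(x,y)$ be the conditional $u$-quantile of $X_3$. By (3), $V_1m_u=p(x)$ and $V_2m_u=q(y)$. Lemma 1(b) shows that $m_u-m_{1/2}$ is constant for each $u$, which is (a).

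If 1 is parallel, choose coordinates with $V_1=\lambda\partial_x+\partial_y+\partial_z$ and take $m'=1/\lambda$. Then $X_i-m(X_1)$ is a function of $F_{i|1}(X_i|X_1)$ for $i=2,3$. These two variables are jointly independent of $X_1$ because 1 is a root. This is (b), and (c) is symmetric. □

## 5. The trivariate classification

In this section, $\mathbf X$ is trivariate, connected and universally simplified, and it satisfies (A1)–(A3). The letters $x,y,z$ also denote the random variables in the coordinates chosen.

The log-density of $\ln(G/G')$, for independent gamma variables of shapes $\alpha,\alpha'$, is one of

$$\alpha x-(\alpha+\alpha')\ln(1+e^x),\qquad \alpha x-e^x,\qquad-\alpha'x-e^{-x},\tag{10}$$

up to a constant. Comparing second derivatives shows that such a variable is not Normal, and that its only affine images of the same kind are itself and its negative. Its law determines both shapes.

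**Lemma 5.** *Let $e^L$ be a positive analytic density on $\mathbb R^2$. Suppose that $\lambda(x)L_x+L_y$ depends only on $x$, that $L_x+\mu(y)L_y$ depends only on $y$, and that $\lambda\mu\not\equiv1$.*

(a) *If $\lambda,\mu$ are constant, the law is Normal.*

(b) *Suppose that*
$$\lambda=1+\lambda_1e^{-x},\qquad\mu=1+\mu_1e^{-y},\qquad\lambda_1,\mu_1\ge0.\tag{11}$$
*Then, after translations of $x,y$, one has $\lambda_1,\mu_1\in\{0,1\}$ and $(e^x,e^y)\sim(G_1/G_0,G_2/G_0)$ for independent gamma variables. The shape of $G_0$ is finite, $G_1$ is constant exactly when $\lambda_1=0$, and $G_2$ is constant exactly when $\mu_1=0$.*

**Lemma 6.** *Some index is both parallel and additive. If $X_1,X_3$ are independent, or conditionally independent given $X_2$, then 1 and 3 are parallel and all indices are additive. In the conditionally independent case, all $a_{ik}$ are nonzero, and $a_{12},a_{32}$ are constant in the location coordinates.*

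**Lemma 7.** *Let 1 be parallel and additive, with $a_{21}\ne0$. In suitable location coordinates, $x=m(y,z)+\varepsilon$ with independent noise, and*
$$V_1=\lambda\partial_x+T,\qquad V_2=\partial_x+\mu\partial_y+q\partial_z,$$
*where $T=\partial_y+\partial_z$ if $a_{31}\ne0$ and $T=\partial_y$ otherwise. Both $Tm=g(m)$ and $T\ln f_{23}$ are functions of $m$, and $\lambda(x)\not\equiv g(m)$. One of two cases occurs.*

- *Normal case: $\lambda,\mu,g$ are constant.*
- *Gamma case:* (11) *holds, $g(m)=1-\rho e^{-m}$ for a constant $\rho$, and $B=-1$ in* (9).

*If $a_{31}\neq0$, the same case holds, in the same coordinates, with 2 and 3 interchanged.*

**Theorem 3.** *Let $\mathbf X$ be trivariate, connected and universally simplified, and assume* (A1)–(A3). *For each $i$, some $a_{ik}$ is of location type. After relabeling, and in suitable location coordinates, one of the following holds.*

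(i) *$(x,y,z)$ is Normal.*

(ii) *$(e^x,e^y,e^z)\sim(G_1,G_2,G_3)/G_0$. Here $G_0$, $G_1$ and $(G_2,G_3)$ are independent, and $G_2,G_3$ are independent or overlap.*

(iii) *$x,z$ are independent, $(e^x,e^y)\sim(G_1,G_2)/G_0$ and $(e^z,e^{-y})\sim(G_3,G_0)/G_2$, where the gamma variables are independent.*

*All denominators have finite shape.*

**Proof.** *Step 1: an independence is present.* Suppose that $X_1,X_3$ are independent, either unconditionally or given $X_2$. By Lemmas 5–7, each of the pairs $(1,2)$ and $(3,2)$ is Normal or of the form in Lemma 5(b). They share a location coordinate for $X_2$, so by (10) they are of the same kind. If they are Normal, (i) follows from conditional independence or from (N).

Suppose they are of the gamma kind. Under conditional independence, $a_{12}$ and $a_{32}$ are constant, so $e^y=1/G_0$ in both representations. The variables $e^{x-y}$ and $e^{z-y}$ are each independent of $G_0$, and independent of one another given $G_0$. This gives (ii).

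Under unconditional independence, $p=0$ and (9) reads $q_y=-q$. Hence $a_{32}=q/\mu$ is proportional to $1/(e^y+\mu_1)$ and tends to zero as $y\to\infty$. If the representation of the pair $(3,2)$ used the coordinate $y$, then (11) would give $a_{32}\to1$. It therefore uses $-y$, which is (iii).

*Step 2: a radial decomposition.* Assume now that no pair is independent, either unconditionally or conditionally. By Lemma 6, one may label the variables so that Lemma 7 applies. By (A2), $m_y$ and $m_z$ never vanish.

In the Normal case $g\ne0$. Otherwise $T\ln f_{23}$ would be constant along each line of direction $(1,1)$, and $f_{23}$ would not be integrable. Put $h=m/g$.

In the gamma case, $H=e^m-\rho$ satisfies $TH=H$. Positivity of $e^m$ along entire lines forces $H\ge0$. As $H$ has no critical point, $H>0$, and then also $\rho\ge0$. Put $h=\ln H$.

In both cases $Th=1$. With $r=z-y$, it follows that

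$$y=h+b_2(r),\qquad z=h+b_3(r),\qquad b_3(r)-b_2(r)=r.\tag{12}$$

The functions $b_2,b_3$ are strictly monotone, since $b_2'=-h_z$ and $b_3'=h_y$. The map $(h,r)\mapsto(y,z)$ has Jacobian one, and $T\ln f_{23}$ depends only on $h$. Therefore $h$, $r$ and $\varepsilon$ are independent.

Lemma 5 applies to $(x,y)$ and $(x,z)$ by (3). It also applies to $(x,h)$, with $1/g$ in place of $\mu$. Indeed, the first hypothesis is (3) for $V_1$, and the second follows from $x=m(h)+\varepsilon$ and $m'(h)=g$. In the gamma case, $1/g=1+\rho e^{-h}$.

In the Normal case, $h,y,z,\varepsilon$ are thus Normal. Dividing characteristic functions in (12) shows that $b_2(r)$ and $b_3(r)$ are Normal. Being monotone functions of each other, they are affinely related. This gives (i).

*Step 3: identification of the overlap.* In the gamma case, translate $x,y,z,h$ as in Lemma 5. Then $(e^x,e^h)\sim(G_1,G_*)/G_0$, where $G_*$ has a shape $\nu\le\infty$. One has $\rho=1$ if $\nu<\infty$ and $\rho=0$ otherwise.

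Also $e^y\sim G_2/G_0$ and $e^z\sim G_3/G_0$, with numerator shapes $\alpha_2,\alpha_3$. The denominator has the same shape throughout, because the law of $x$ determines it. Characteristic functions of log-gamma variables have no zeros, so (12) gives
$$\ln G_j\sim\ln G_*+b_j(r),\qquad j=2,3,$$
with independent summands. The variance of a log-gamma variable decreases strictly with its shape. Hence $\alpha_j<\nu$, and in particular $\mu_1=1$. Moreover, $W_j=e^{b_j(r)}$ is $\mathrm{Beta}(\alpha_j,\nu-\alpha_j)$ if $\nu<\infty$, and gamma of shape $\alpha_j$ if $\nu=\infty$.

View $H=e^h$ as a function of $Y=e^y$ and $Z=e^z$. It is homogeneous of degree one. The equation $V_2m=1$ reads
$$(1+Y)H_Y+(V_2Z)H_Z=\rho+H,$$
so Euler's identity gives $V_2Z=Z+(\rho-H_Y)/H_Z$. The last term is constant on rays, and $V_2Z$ never vanishes by (A2). Consequently,

$$(\rho-H_Y)/H_Z\ge0.\tag{13}$$

If $\nu=\infty$, then (13) makes $W_2,W_3$ comonotone. The ratio of two gamma quantile functions tends to one in the upper tail. Thus $b_3(r)-b_2(r)\to0$ at one end of the $r$-axis, contradicting (12).

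Hence $\nu<\infty$ and $b_2,b_3<0$. By (12), $b_2(r)<-r$ and $b_3(r)<r$. So $b_2$ decreases and $b_3$ increases, and $W_2,W_3$ are countermonotone. Now $H_Z>0$, and (13) gives $H_Y\le1$. As $Y\to0$ one has $W_3\to1$, so $H\to Z$. Therefore $H\le Y+Z$, that is, $W_2+W_3\ge1$. Taking expectations gives $\nu\le\alpha_2+\alpha_3$. Since $(W_2,W_3)$ is independent of $(x,h)$, this is (ii). □

## 6. The classification in arbitrary dimension

**Theorem 4.** *Let $\mathbf X$ be $d$-variate and satisfy* (A1)–(A3). *Its copula is universally simplified if and only if $\mathbf X$ splits into mutually independent blocks, each of which has size at most two, has a Gaussian copula, or has a gamma tree copula with overlaps.*

**Proof.** Independent products of universally simplified laws are universally simplified. Sufficiency thus follows from Theorem 1 and the classical Gaussian case.

Conversely, (U) shows that the connected components of $\mathbf X$ are mutually independent. Assume therefore that $\mathbf X$ is connected and $d\ge3$.

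*Step 1: coordinates.* Every dependent pair lies in a connected triple. By Theorem 3 and Lemma 2(b), each variable has a location coordinate that is the same, up to affine maps, in all such triples. By (10) and connectedness, either all connected triples are Normal or none is. In the first case (N) applies.

In the second case, normalize each coordinate $x_i$ as in (10), which fixes it up to sign. Call $e^{x_i}$ and $e^{-x_i}$ the two *ends* of variable $i$. Each end is distributed as a gamma ratio. Its *shape* is the shape of the denominator.

Say that ends $Y,Z$ of different variables are *joined* if $(Y,Z)\sim(G,G')/G_0$. Here $G_0$ has finite shape and is independent of $(G,G')$, and $G,G'$ are independent or overlap. By Theorem 3, two variables are dependent exactly when they have joined ends.

They cannot be joined in two ways. Otherwise, by symmetry, $Y$ is joined to $Z$ while $1/Y$ is joined to $Z$ or $1/Z$. The numerator of $Y$ then has finite shape. By (6), the conditional law of $Z$ converges to a law on $(0,\infty)$ as $Y\to0$. But (6), applied to the second representation, sends $Z$ or $1/Z$ to infinity, a contradiction.

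*Step 2: the graph.* Suppose that ends of variables $i$ and $k$, with $i\ne k$, are joined to the same end of $j$. By uniqueness of joins, the triple is not of type (iii). It is therefore of type (ii), and those two ends are joined to each other.

Being equal or joined is thus an equivalence relation on ends. Take its classes as vertices and the variables as edges. The graph is connected and has no loops or multiple edges. All ends at a vertex have the same shape.

Call a joined pair *special* if it has no representation with independent numerators. A connected triple containing a special pair is of type (ii), and its other two pairs are not special. Special pairs are therefore disjoint, and their unshared vertices are leaves of finite shape.

*Step 3: the graph is a tree.* Consider a simple cycle, or a simple path between two vertices of infinite shape. It contains no edge of a special pair. Orient it consistently and let $S$ be the sum of the corresponding variables $\pm x_i$.

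Let $\sigma_v^2$ be the variance of a log-gamma variable with the shape of vertex $v$. An edge $uv$ has variance $\sigma_u^2+\sigma_v^2$. Consecutive edges meeting at $v$ have covariance $-\sigma_v^2$, and other pairs are independent. Since $\sigma_v^2=0$ for infinite shape, $\operatorname{var}(S)=0$. This is impossible for a law with a density.

The graph is thus a tree with at most one vertex of infinite shape. That vertex is a leaf, because joined ends have finite shape. The tree, its shapes and its special pairs define a gamma tree copula with the same bivariate margins as $\mathbf X$. Theorem 1 and (U) complete the proof. □

**Corollary 1.** *Let $\mathbf X$ be connected, with $d\ge3$, and assume* (A1)–(A3).

(a) *If no two components are independent, the copula is universally simplified exactly when it is Gaussian or a gamma tree copula on a star.*

(b) *Suppose that some dependent pair has a bounded copula density, as Frank and Plackett copulas do. Then there is an index $k$ such that the simplifying assumption fails for every C-vine whose first tree is centered at $k$.*

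**Proof.** A tree in which any two edges meet is a star, which gives (a).

For every dependent pair in a Gaussian or gamma tree copula, the conditional law of one variable escapes to an endpoint as the other tends to a suitable endpoint. A bounded density prevents this. So in (b) some index $k$ is not a root. A simplified C-vine centered at $k$ would make it one, as shown in the proof of Lemma 1(c). □

## 7. Conclusion and discussion

Under (A1)–(A3), the simplifying assumption can be detached from the choice of vine only within explicit parametric models, apart from independent blocks of size two. A connected non-Gaussian model in dimension $d\ge3$ has at most $d+1$ shapes and $\lfloor d/2\rfloor$ overlap parameters. Even two vines impose the additive structure of Theorem 2. These results support checking the assumption afresh for each vine, as was done in [2].

Gamma tree copulas may also serve as benchmarks for such checks. They are easy to simulate, and a test of the simplifying assumption faces a true null hypothesis whichever vine is selected.

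The classification without (A2) is not obtained here. The Student copula shows that its list would be longer. Condition (A3) enters the necessity proof only once, to exclude periodic quantile slopes in Lemma 2. Whether it can be dropped, and whether analyticity can be weakened to smoothness, are left open.

## Appendix A

The conditions are stated for uniform margins. They are unaffected by changes of coordinate and are inherited by margins.

**(A1)** For all $D$ and $i\notin D$, $F_{i|D}$ has a version that is real analytic on the open unit cube, has a strictly positive derivative in $x_i$, and is a distribution function on $(0,1)$ for every $\mathbf x_D$.

**(A2)** For distinct $i,j,k$, each of $\partial_jF_{i|j}$ and $\partial_jF_{i|\{j,k\}}$ is either identically zero or nowhere zero.

**(A3)** For each dependent pair $(i,k)$ and all $v,v'$, the ratio $a_{ik}(u,v)/a_{ik}(u,v')$ has a limit in $[0,\infty]$ as $u$ tends to at least one of the endpoints $0$ and $1$.

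## Appendix B

Analytic identities established on an open set are extended below by the identity theorem. Points at which meromorphic coefficients are evaluated are chosen away from their poles.

**Proof of Lemma 1.** (a) By definition $V_kF_{j|k}=0$. Differentiation in $x_j$ gives $V_k\ln f_{j|k}=-\partial_ja_{jk}$. If $k$ is a root, both $F_{i|D}$ and $f_D/(f_k\prod_{j\in D\setminus\{k\}}f_{j|k})$ are functions of the $F_{j|k}$ alone. This proves (3).

(b) Take uniform margins and $(j,k)=(1,2)$. If the first claim fails, then $a_{12}a_{21}\equiv1$, and after a reflection $a_{21}>0$. The level curves of $F_{1|2}$ and $F_{2|1}$ then coincide. Let $x_2=g(x_1)$ be the median curve of $X_2$ given $X_1$, which is increasing. The event $E=\{X_2\le g(X_1)\}$ has probability $1/2$ and is independent of each variable. Now
$$E\cap\{X_1\le x\}\subset E\cap\{X_2\le g(x)\},\qquad E^c\cap\{X_2\le g(x)\}\subset E^c\cap\{X_1\le x\},$$
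and both differences have positive probability. Hence $x<g(x)<x$, which is absurd.

If $j,k$ are roots, then $V_j,V_k$ annihilate the $d-2$ functions $F_{i|\{j,k\}}$, whose differentials are independent. So does their bracket, which gives (4). The components $j$ and $k$ of (4) determine $A,B$ and involve only $(x_j,x_k)$.

(c) Suppose that a C-vine centered at $k$ is simplified. Its higher trees then specify the copula given $X_k$, free of $x_k$. So $k$ is a root.

Conversely, let all indices be roots. Linear independence is proved by induction, starting from (b). If $V_1,\dots,V_d$ were dependent everywhere, any $d-1$ of them would generically span the same hyperplane. By (3), the distribution functions of $X_1$ and of $X_2$, each given all other variables, would have proportional differentials. This contradicts (b) for the law of $(X_1,X_2)$ given the rest.

Finally, for $k\in D$, formula (3) shows that $V_k$ annihilates $F_{i|D}$, $F_{j|D}$ and the conditional copula density
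$$f_{D\cup\{i,j\}}f_D/(f_{D\cup\{i\}}f_{D\cup\{j\}}).$$
In the coordinates $(\mathbf x_D,F_{i|D},F_{j|D})$, these fields generically span the $\mathbf x_D$-directions. Thus $C_{ij|D}$ does not depend on $\mathbf x_D$. □

**Proof of Lemma 2.** The solutions of $d\xi/dv=a_{ik}(\xi,v)$ are quantile curves, so they exist for all $v$. In particular, they cannot explode or leave the range of $X_i$ in finite time.

(a) The algebra generated by the fields is finite-dimensional on the whole interval, by analyticity. Choose a coordinate $\xi$ with $a_{ik}(\cdot,v_0)=1$. By Lie's classification [13, Chapter 2], a finite-dimensional transitive algebra of vector fields on a line is locally equivalent to a subalgebra of $\operatorname{span}\{1,t,t^2\}\partial_t$. As this algebra contains $\partial_\xi$, it lies in one of
$$\operatorname{span}\{1,\xi,\xi^2\},\qquad \operatorname{span}\{1,e^{c\xi},e^{-c\xi}\},\qquad \operatorname{span}\{1,\cos c\xi,\sin c\xi\}.$$
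If the range of $\xi$ had a finite endpoint, solutions starting near it at time $v_0$ would cross it. So the range is $\mathbb R$.

A quadratic or exponential term would cause explosion in one time direction. A remaining linear term would produce a zero, contrary to (A2). A trigonometric term is excluded by (A3). Hence $a_{ik}$ does not depend on $\xi$.

(b) Normalize so that $p=1$, with $z\in\mathbb R$. Then (9) becomes $q_z+bq_y=Bq+A$.

If $q$ is of location type, rescale it to $q=e(z)$. This gives $e'\in\operatorname{span}\{1,e\}$.

If 1 is not parallel, then $b$ depends on $x$. Using two values of $x$, one can express each of $q_y,q_z$ as an affine function of $q$, with coefficients depending on $y$ only. The first equation gives $q(y,\cdot)\in\operatorname{span}\{1,e\}$, where $e=q(y_0,\cdot)$. The second gives $e'\in\operatorname{span}\{1,e\}$.

In both cases $q(y,\cdot)$ lies in $\operatorname{span}\{1,z\}$ or $\operatorname{span}\{1,e^{cz}\}$. As in (a), it does not depend on $z$. □

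**Proof of Lemma 3.** The ratio $q/a$ depends on $y$, since otherwise $q$ would be a product. Choose $y_0,y_1$ such that
$$\varphi(x)=a(x,y_1)/a(x,y_0),\qquad\psi(z)=q(y_1,z)/q(y_0,z)$$
satisfy $\delta=\psi-\varphi\not\equiv0$. Restrict $x,z$ to intervals on which each of $\varphi,\psi$ is constant or has no critical point.

Let $K_1,K_3$ be the fields of meromorphic functions on these intervals. Let $R\cong K_1\otimes_{\mathbb R}K_3$ be the ring of finite sums $\sum_jg_j(x)h_j(z)$. It suffices to prove that $p\in R$.

Equation (9) says that
$$L_yp=bq_y-Bq\in R,\qquad L_y=a\partial_x+q\partial_z+A-q_z,$$
where the subscript of $L_y$ is a label. Let $\mathcal L$ be the Lie algebra generated by these operators. Each of its elements has the form
$$L=\alpha(x)\partial_x+\gamma(z)\partial_z+\eta(x)-\gamma'(z),$$
preserves $R$, and maps $p$ into $R$. By Lemma 2(a), *the functions $\gamma$ that occur span an infinite-dimensional space.*

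*Step 1: $p$ is a ratio of elements of $R$.* Suppose that the rows $(\alpha,\gamma,\eta-\gamma')$ have rank at most two everywhere. On a rectangle where $\delta\ne0$, there is then a one-form $\omega$ with $\omega(W)=\eta-\gamma'$ for all $L\in\mathcal L$, where $W=\alpha\partial_x+\gamma\partial_z$. Applying this to $L_{y_0},L_{y_1}$ and their commutator gives $d\omega=0$.

Write $\omega=d\kappa$, so that $W\kappa=\eta-\gamma'$. Differentiation in $x$ and $z$ yields
$$W\kappa_{xz}+(\alpha'+\gamma')\kappa_{xz}=0.$$
If $\kappa_{xz}\not\equiv0$, the $W$ are locally Killing fields of the surface metric $\kappa_{xz}\,dx\,dz$, so they span at most three dimensions. If $\kappa_{xz}\equiv0$, then $\gamma'+\kappa_z\gamma$ is constant, so the $\gamma$ span at most two dimensions. Both are impossible.

Some three rows therefore have a nonzero determinant. By Cramer's rule, $gp\in R$ for some nonzero $g\in R$.

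*Step 2: the denominator is a power of $\delta$.* Put $R'=R[1/\delta]$. The equations for $y_0,y_1$ give $p_z\in R'p+R'$. Hence the nonzero ideal $I=\{g\in R:gp\in R'\}$ is stable under $\partial_z$.

Take a nonzero element $\sum g_jh_j$ of $I$ with as few terms as possible, and divide it by $h_1$. Its $z$-derivative has fewer terms and so vanishes. The element therefore lies in $K_1$ and is invertible. Thus $p\in R'$.

*Step 3: there is no pole.* Suppose that $p=g/\delta^n$ with $n\ge1$ and $g\in R\setminus\delta R$. Then $\delta$ is not invertible, so $\varphi,\psi$ are nonconstant. Use them as coordinates, so that $\delta=z-x$. The diagonal need not meet the real rectangle, and the expansion along it is carried out formally.

The ring $R/\delta R=K_1\otimes_{\mathbb R(t)}K_3$ has no nonzero nilpotents, being a tensor product of fields in characteristic zero. Hence $S=(R/\delta R)[1/g]$ is a nonzero ring. Both fields embed in it, and the derivation $\mathsf D=\partial_x+\partial_z$ acts on it. Denote classes in $S$ by a bar. The Taylor homomorphism
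$$h\mapsto\sum_{j\ge0}\overline{\partial_z^jh}\;\zeta^j/j!$$
sends $\delta$ to $\zeta$, and so extends from $R$ to a map of $R'$ into Laurent series over $S$. On these series, $L$ acts as $\alpha\mathsf D+(\gamma-\alpha)\partial_\zeta+\eta-\gamma'$, where $\gamma$ is replaced by its series.

The series of $Lp$ has no negative powers. Its coefficient of $\zeta^{-n-1}$ gives $\bar\gamma=\alpha$, and applying $\mathsf D$ gives $\overline{\gamma^{(j)}}=\alpha^{(j)}$. The same argument for the $y$-derivative of (9) gives $\overline{q_y}=a_y$. The constant term of $L_y(p-\lambda)$ is therefore
$$ba_y-Ba-a\lambda'-(A-a_x)\lambda,$$
which vanishes by (7).

Every $L\in\mathcal L$ preserves $\zeta S[[\zeta]]$. It follows that the series of $L(p-\lambda)$ lies in $\zeta S[[\zeta]]$ for all $L\in\mathcal L$. Write the series of $p-\lambda$ as $\sum_{j\ge-n}p_j\zeta^j$, where $p_{-n}=\bar g$ is invertible. The coefficients of $\zeta^{-n}$ and $\zeta^0$ give
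$$\eta=(n+1)\alpha'-\alpha\,\mathsf D\bar g/\bar g,$$
$$\alpha\mathsf Dp_0+\eta p_0-\sum_{j=0}^n\frac{2j+1}{(j+1)!}\,p_{-j}\,\alpha^{(j+1)}=0.$$

Together these form a homogeneous linear differential equation of order $n+1$ for $\alpha=\bar\gamma$. Its coefficients do not depend on $L$, and its leading coefficient is invertible. The Wronskian of any $n+2$ of the $\gamma$ thus vanishes in $S$, hence in $K_3$. This contradicts their infinite-dimensionality. So $p\in R$. □

**Proof of Lemma 4.** Suppose that neither is of location type. Let $P,Q$ be the spans of the fields $p(x,\cdot)$ and $q(y,\cdot)$. Put $N=P+Q$ and $I=P\cap Q$. By (9), $[P,Q]\subset N$.

If $Q=I+\mathbb Rq_0$ for some $q_0$, then $[Q,N]\subset N$. The algebra generated by $Q$ then lies in $N$, contrary to Lemma 2(a). Hence $\dim Q/I\ge2$, and likewise $\dim P/I\ge2$.

*Step 1: $[I,P]\subset P$ and $[I,Q]\subset Q$.* Assume $I\ne0$, so that $\dim P,\dim Q\ge3$ and $\dim N\ge5$. Choose a local coordinate $\xi$ with $1\in I$, and complexify the spaces. As $N$ is stable under differentiation, it is spanned by monomials $\xi^je^{s\xi}$.

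Order $\mathbb C$ lexicographically, and order the monomials first by $s$ and then by $j$. Let $N_+$ and $N_-$ be spanned by those with $s>0$ and $s<0$. Choose $u$ in one of $P,Q$ containing the largest monomial of $N$, and let $v$ lie in the other space. The bracket $[u,v]$ lies in $N$. It is unchanged when a multiple of $u$ is subtracted from $v$ to remove that monomial.

If $N$ consists of polynomials, comparing degrees gives $v\in\operatorname{span}\{u,1,\xi\}$. The second space equals this span and so contains $u$. Exchanging roles gives $\dim N\le3$, which is false.

Reversing the order on $\mathbb C$ if necessary, one may thus assume $N_+\ne0$. Comparing leading monomials gives $v\in\mathbb Cu+\mathbb C+N_-$. There are two possibilities.

- One of the two spaces lies in $\mathbb C+N_-$.
- Both contain elements with the largest monomial. Exchanging roles then gives $N=\mathbb Cu+\mathbb C+N_-$.

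Either way $\dim N_-\ge2$. Apply the same argument to the reversed order. Its second possibility would give $\dim N_-\le1$, so one space lies in $\mathbb C+N_+$. Then $\dim N_+\ge2$, which excludes the second possibility for the original order too. Thus $\{P,Q\}=\{\mathbb C+N_+,\mathbb C+N_-\}$ and $I=\mathbb C$, which proves the claim.

*Step 2: $a$ and $b$ are of location type.* By Step 1, $v\mapsto[v,q(y,\cdot)]$ induces an endomorphism $M(y)$ of $P/I\cong N/Q$. The class $\bar p(x)$ of $p(x,\cdot)$ satisfies

$$M(y)\bar p=A\bar p+a\bar p'.\tag{14}$$

Since $\dim P/I\ge2$, the vectors $\bar p,\bar p'$ are independent on some interval. The endomorphisms $M$ for which $M\bar p=\eta(x)\bar p+\alpha(x)\bar p'$ for some $\eta,\alpha$ form a finite-dimensional Lie algebra. The map $M\mapsto-\alpha\partial_x$ is a homomorphism. By Lemma 2(a), $a$ is of location type. By symmetry, so is $b$.

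*Step 3: a contradiction.* Normalize so that $a=b=1$. By (14), $A(x,y)-A(x,y_0)$ is an eigenvalue of $M(y)-M(y_0)$, so it does not depend on $x$. Thus $A_{xy}=0$, and likewise $B_{xy}=0$. Equations (7) and (8) become
$$-\lambda'=A\lambda+B,\qquad\mu'=A+B\mu,$$
whence $A_y\lambda'=B_x\mu'=0$.

If neither $\lambda$ nor $\mu$ is constant, these equations make $A,B$ constant. If $\lambda$ is constant, then $A=\mu'/(1-\lambda\mu)$ and $B=-\lambda A$. After possibly exchanging indices 1 and 2, therefore, $A$ and $B$ do not depend on $x$. Differentiating (9) gives
$$[p_x,q]=Ap_x+p_{xx},\qquad[p_x,q_y]=A_y\,p_x.$$

Neither $p_x$ nor $q_y$ vanishes identically. By the second identity, all $p_x(x,\cdot)$ solve one first-order homogeneous linear equation. They are thus multiples of one field $e$. By the first identity, $[e,q(y,\cdot)]\in\mathbb Re$. So $q$ is affine in a local coordinate in which $e=1$, and Lemma 2(a) gives a contradiction. □

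**Proof of Lemma 5.** Part (b) is a smooth variant of the neutrality characterizations of the Dirichlet law; see [7].

(a) Both operators annihilate $L_{xy}$, which is therefore constant. So $L=cxy+h_1(x)+h_2(y)$, and substitution shows that $h_1,h_2$ are quadratic.

(b) In terms of $s=e^x$ and $t=e^y$, the operators are $(s+\lambda_1)\partial_s+t\partial_t$ and $s\partial_s+(t+\mu_1)\partial_t$. Both send $L_{st}$ to $-2L_{st}$, and both fix $\Pi=\lambda_1\mu_1+\mu_1s+\lambda_1t$. Hence $\Pi^2L_{st}$ is constant.

It follows that $L=L_0+h_1(s)+h_2(t)$. Here $L_0=-c\ln\Pi$ if $\lambda_1\mu_1>0$, and $L_0=-c(t+\mu_1)/s$ if $\lambda_1=0$. The case $\mu_1=0$ is symmetric. Substitution shows that $sh_1'$ and $th_2'$ are constant, so $e^L\propto s^\alpha t^\beta e^{L_0}$.

In the first case, $(s/\lambda_1,t/\mu_1)$ has an inverted Dirichlet law. In the second, $G_0=c\mu_1/s$ and $G_2=ct/s$ are independent gamma variables. Integrability forces $c$ and the shapes to be positive. □

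**Proof of Lemma 6.** *Case 1: $X_1,X_3$ are independent.* Then $p=0$ and $b\neq0$, and (9) gives $q_y/q=B/b$, which is free of $z$. So $a_{32}$ is of location type, and by symmetry so is $a_{12}$.

The bracket $[V_1,V_3]$ has no component along $\partial_x$ or $\partial_z$, so it vanishes by (4). Thus $a_{21}/a_{23}$ is free of $y$. Both are therefore of location type, and the claims follow.

*Case 2: $X_1,X_3$ are independent given $X_2$.* Now $V_3F_{1|2}=0$ by (3), that is,
$$a_{13}(x,z)=a_{12}(x,y)\,a_{23}(y,z).$$
By connectedness, all three functions are nonzero. Separation of variables shows that they are products and that 3 is parallel. The same holds with 1 and 3 interchanged. All indices are additive by Lemma 2(b). In location coordinates the identity makes $a_{12}$ constant, and similarly $a_{32}$.

*Case 3: no pair is independent, unconditionally or conditionally.* If exactly one index is parallel, it is additive by Theorem 2.

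If none is parallel, all are additive by Theorem 2. Use location coordinates, let $\mathcal H$ be the Hessian of $\ln f$, and let $\mathcal A=(a_{ik})$ with unit diagonal. Differentiating (3) shows that $\mathcal H\mathcal A$ is diagonal, with entries $d_k$. Symmetry of $\mathcal A^\top\mathcal H\mathcal A$ gives $a_{kl}d_k=a_{lk}d_l$. Since $\ln f$ is not affine, no $d_k$ vanishes identically. Hence
$$a_{12}(y)a_{23}(z)a_{31}(x)=a_{21}(x)a_{32}(y)a_{13}(z).$$
Then $a_{31}/a_{21}$ is constant and 1 is parallel, a contradiction.

Finally, let 1 and 2 be parallel. By Lemma 2, one can take $x,y,z\in\mathbb R$ and
$$V_1=\lambda\partial_x+\partial_y+\partial_z,\quad V_2=\partial_x+\mu\partial_y+\partial_z,\quad V_3=\tilde a\partial_x+\tilde b\partial_y+\partial_z.$$
None of $\lambda,\mu,\tilde a,\tilde b$ is identically one. Otherwise two of the fields would differ by a multiple of a single coordinate field, and (3) would give a conditional independence. For example, $\lambda\equiv1$ gives $\partial_yF_{3|\{1,2\}}=0$.

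Equations (7)–(9) give $B=-A$ and $A=-\lambda'/(\lambda-1)=-\mu'/(\mu-1)$. So $A$ is constant, and reversing all coordinates if necessary makes $A\ge0$. Then $\lambda-1=\lambda_1e^{-Ax}$ and $\mu-1=\mu_1e^{-Ay}$. If $A>0$, both constants are positive, because $\lambda,\mu$ never vanish.

Choose coordinates $s,t$ with $\partial_s=(\lambda-1)\partial_x$ and $\partial_t=(\mu-1)\partial_y$. Both are unbounded above. In these coordinates $V_1,V_2$ have affine coefficients and $V_1-V_2=\partial_s-\partial_t$.

By (4), $[V_1,V_3]=\beta_1(x,z)(V_3-V_1)$. The $y$-component is $\tilde b_y+\tilde b_z=\beta_1(\tilde b-1)$, so $\beta_1$ depends only on $z$. Likewise $[V_2,V_3]=\beta_2(z)(V_3-V_2)$. Write $V_3=u(s,z)\partial_s+v(t,z)\partial_t+\partial_z$ and $\beta=\beta_1-\beta_2$. Subtracting the two relations shows that
$$u_s-\beta u\ \text{ is affine in }s,\qquad v_t+\beta v\ \text{ is affine in }t.$$

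If $\beta\equiv0$, then $u$ is quadratic in $s$. If $\beta>0$ on an interval, then $u$ is an affine function plus $c(z)e^{\beta(z)s}$ there, and the absence of explosion forces $c=0$. If $\beta<0$ on an interval, $v$ is affine for the same reason. By Lemma 2, index 1 or index 2 is additive. □

**Proof of Lemma 7.** The additive representation follows as in Theorem 2, and the form of $V_1,V_2$ follows from the definitions. Let $\sigma$ be the derivative of the log-density of $\varepsilon$. It is nonconstant, since that density is integrable on $\mathbb R$. By (3),
$$\{\lambda(x)-Tm\}\,\sigma(x-m)+T\ln f_{23}=\kappa(x)$$
for some function $\kappa$. Comparing two points $(y,z)$ with the same value of $m$ shows that $Tm=g(m)$ and $T\ln f_{23}=\ell(m)$. These functions are analytic, because $m$ has no critical point by (A2). Thus

$$\{\lambda(x)-g(m)\}\,\sigma(x-m)=\kappa(x)-\ell(m).\tag{15}$$

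The function $w=x-m$ is annihilated by $V_2$ and $V_3$. Hence $V_1w=\lambda-g\not\equiv0$ by Lemma 1(c). Applying (4) to $w$ gives
$$\lambda'(x)-g'(m)=-A(x,y)\{\lambda(x)-g(m)\}.$$

If $m_z\ne0$, varying $z$ shows that $c=(\lambda'-g')/(\lambda-g)$ depends on $x$ only. If $m_z\equiv0$, then $g$ is constant by Lemma 6, and the same conclusion holds.

Applying $\partial_x+\partial_m$ to (15) yields $\kappa'-\ell'=c(x)(\kappa-\ell)$. Differentiation in $m$ now gives $g''=c(x)g'$ and $\ell''=c(x)\ell'$. By (15), $g$ and $\ell$ are not both constant. So $c$ is constant, and for some constant $c_0$,
$$\lambda'=c\lambda+c_0,\qquad g'=cg+c_0,\qquad A=-c.$$
Equations (7) and (8), with $a=b=1$, give $B=-c_0$ and $\mu'=-c-c_0\mu$.

Recall that $\lambda,\mu$ have no zero on $\mathbb R$. If $c=0$, this forces $c_0=0$, which is the Normal case. If $c\ne0$, it forces $c_0\ne0$. Replacing $(x,y,z)$ by $(-cx,c_0y,c_0z)$ and rescaling the fields then gives $c=-1$ and $c_0=1$. Solving the differential equations yields the gamma case, with $\lambda_1,\mu_1\ge0$ because $\lambda,\mu$ do not vanish.

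The constants $c,c_0$ are determined by $\lambda$ and $g$ alone, which proves the last statement. □
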